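# Shortest rank-one decompositions under finitely and infinitely many non-intersecting quadratic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Arima, Kim and Kojima proved that a positive semidefinite matrix satisfying a finite or infinite family of non-intersecting quadratic constraints is a sum of rank-one matrices satisfying the same constraints. We ask how many terms are needed. A matrix of rank $r$ needs exactly $r$ terms for every $r\ne2$, whereas a matrix of rank $2$ may need three. This extends the Sturm–Zhang decomposition from one constraint to arbitrarily many. It yields an exact semidefinite programming (SDP) relaxation for trace minimization over $k\neq2$ orthonormal vectors, each subject to all the constraints. The proof rests on a strengthening of the Kakutani–Yamabe–Yujobô theorem: for $k\ge3$ and every closed subset of the unit sphere of $\mathbb R^k$, some connected component of the set or of its complement contains an orthonormal basis.

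## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and $\mathbb S^n_+$ the positive semidefinite cone. For $B\in\mathbb S^n$ and a possibly infinite $\mathcal B\subseteq\mathbb S^n$, put
$$
\begin{aligned}
\mathbb J_+(B)&=\{X\in\mathbb S^n_+:\langle B,X\rangle\ge0\},\qquad
\mathbb J_0(B)=\{X\in\mathbb S^n_+:\langle B,X\rangle=0\},\\
\mathbb J_+(\mathcal B)&=\{X\in\mathbb S^n_+:\langle B,X\rangle\ge0\ (B\in\mathcal B)\}.
\end{aligned}
$$
Call $x\in\mathbb R^n$ *feasible* if $x^TBx\ge0$ for all $B\in\mathcal B$. For $X\in\mathbb J_+(\mathcal B)$, let $\kappa(X)$ be the least $k$ such that
$$
X=x_1x_1^T+\cdots+x_kx_k^T\quad\text{with }x_1,\dots,x_k\text{ feasible},\tag{1}
$$
and let $\kappa(X)=\infty$ if there is no such $k$. The cone $\mathbb J_+(\mathcal B)$ is *rank-one generated* (ROG) if $\kappa$ is finite on it. This property underlies many exact SDP relaxations of quadratically constrained quadratic programs (QCQPs) [3, 4].

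Always $\kappa(X)\ge\operatorname{rank}X$. Equality is known in the following cases.

**Theorem 1.1.** *We have $\kappa(X)=\operatorname{rank}X$ for every $X\in\mathbb J_+(\mathcal B)$ if*

*(i) $\mathcal B$ consists of one matrix (Sturm and Zhang [20]), or*

*(ii) $\mathbb J_+(\mathcal B)$ is ROG and is the intersection of $\mathbb S^n_+$ with a linear subspace (Hildebrand [10, Section 3.2]).*

Huang and Zhang [12] obtained (i) for two Hermitian constraints over $\mathbb C$. Ai, Huang and Zhang [2] admitted further constraints, at the price of not controlling every term.

For cones defined by inequalities, the ROG property does not imply equality. A cone spanned by $n(n+1)/2$ linearly independent matrices $xx^T$ is ROG, and its interior points need all $n(n+1)/2$ terms.

### 1.1 A QCQP in $k$ vector variables and its SDP relaxation

The number of terms matters when several feasible vectors must be chosen together. Given $Q\in\mathbb S^n$ and a closed convex set $\mathbb D\subseteq\mathbb S^n_+$, consider
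$$
\zeta=\inf\Big\{\sum_{j=1}^kx_j^TQx_j:\ x_1,\dots,x_k\text{ feasible},\ \sum_{j=1}^kx_jx_j^T\in\mathbb D\Big\}\tag{2}
$$
and its relaxation
$$
\eta=\inf\{\langle Q,X\rangle:X\in\mathbb D\cap\mathbb J_+(\mathcal B)\}\le\zeta .\tag{3}
$$
Our two main cases, both of which make (3) an SDP, are
$$
\begin{aligned}
\mathbb D^1&=\{X\in\mathbb S^n_+: I-X\in\mathbb S^n_+,\ \operatorname{tr}X=k\},\\
\mathbb D^2&=\{X\in\mathbb S^n_+:\langle H_i,X\rangle=b_i\ (i=1,\dots,m)\},
\end{aligned}
$$
where $H_i\in\mathbb S^n$ and $b_i\in\mathbb R$ are arbitrary.

For $U=(x_1,\dots,x_k)$, we have $UU^T\in\mathbb D^1$ exactly when $U^TU=I$. So for $\mathbb D^1$, problem (2) is the classical trace minimization over orthonormal $k$-tuples, with the constraints $\mathcal B$ imposed on each vector. Existing exactness results for matrix variables typically bound the number of constraints [5, 18] or restrict the objective [9].

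### 1.2 Non-intersecting constraints

Arima, Kim and Kojima [4] introduced the following condition.

**(B)** There is a face $\mathbb F\supseteq\mathbb J_+(\mathcal B)$ of $\mathbb S^n_+$ such that all $A,B\in\mathcal B$ satisfy $\mathbb J_0(B)\cap\mathbb F\subseteq\mathbb J_+(A)$ or $\mathbb J_+(A)\cap\mathbb F\subseteq\mathbb J_+(B)$.

**Theorem 1.2** ([4, Theorem 1.4]). *Under condition (B), the cone $\mathbb J_+(\mathcal B)$ is ROG.*

They also showed that (B) follows from the earlier non-intersection conditions of [3, 13]. By Theorem 1.1 (i), it holds with $\mathbb F=\mathbb S^n_+$ whenever
$$
\text{every }x\text{ with }x^TBx=0\text{ for some }B\in\mathcal B\text{ is feasible.}\tag{4}
$$
Subsequent work used Theorem 1.1 (i) to extract one optimal vector from an SDP solution [15], and added non-intersecting constraints to other exact relaxations [16].

For finite $\mathcal B$ satisfying (4), the bound $\kappa(X)\le\operatorname{rank}X+1$ is easy. One subtracts feasible rank-one terms, each time until the rank drops or a constraint becomes active, and in the latter case finishes with Theorem 1.1 (i). This bound does not solve (2), because a decomposition of a rank-$k$ projection matrix is orthonormal only if it has exactly $k$ terms. We therefore ask:

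*Does condition (B) imply $\kappa(X)=\operatorname{rank}X$?*

To our knowledge, this question has not been considered before.

### 1.3 Summary of main results

The answer is yes in every rank except $2$.

**Theorem 1.3.** *Assume condition (B). Let $k\ne2$, and let $U\in\mathbb R^{n\times k}$ satisfy $UU^T\in\mathbb J_+(\mathcal B)$. Then there is a $k\times k$ orthogonal matrix $P$ such that all columns of $UP$ are feasible. Consequently, every $X\in\mathbb J_+(\mathcal B)$ satisfies*
$$
\kappa(X)=\operatorname{rank}X\ \text{ if }\operatorname{rank}X\ne2,\qquad \kappa(X)\le3\ \text{ if }\operatorname{rank}X=2 .
$$

The proof does not use Theorem 1.2, which it contains. To apply the result to (2), we impose a condition on $\mathbb D$ alone.

**(E)** Every $X\in\mathbb D$ with $\operatorname{rank}X>k$ is the center of a two-dimensional disk contained in $\mathbb D$.

**Theorem 1.4.** *Assume condition (B), and let $k\neq2$.*

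*(i) Under condition (E), every extreme point of $\mathbb D\cap\mathbb J_+(\mathcal B)$ has the form (1). If (3) has an optimal solution, then so does (2), and $\zeta=\eta$.*

*(ii) Condition (E) holds for $\mathbb D^1$, and for $\mathbb D^2$ if $m\le(k+1)(k+2)/2-2$.*

*In particular, for $\mathbb D=\mathbb D^1$ we have $\zeta=\eta$ for every $Q\in\mathbb S^n$.*

The QCQP of [4] is the case $\mathbb D=\mathbb D^2$ with $k=m=1$. In both theorems the restriction $k\ne2$ is necessary, already for three constraints.

The main tool does not involve quadratic functions. Let $\Sigma_k$ be the unit sphere of $\mathbb R^k$, and call an orthonormal basis of $\mathbb R^k$ a *frame*.

**Theorem 1.5.** *Let $k\ge3$ and let $C\subseteq\Sigma_k$ be closed. Then some connected component of $C$ or of $\Sigma_k\setminus C$ contains a frame.*

**Corollary 1.6.** *Let $k\ge3$, and let $f$ be a continuous map from $\Sigma_k$ to $\mathbb R$ or to a finite graph. Then $f$ is constant on a connected set that contains a frame.*

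Kakutani [14] for $k=3$, and Yamabe and Yujobô [21] for all $k$, proved that a continuous real function on $\Sigma_k$ is constant on some frame. Sonneborn [19] found a connected subset of a level set containing two antipodal points. We need frames and connectedness together, since connectedness forces all vectors of a frame to violate the *same* constraint. Unlike the theorem of [21], Theorem 1.5 is false for $k=2$.

### 1.4 Outline of the paper

Section 2 exhibits the exception at $k=2$. Section 3 derives Theorems 1.3 and 1.4 from Theorem 1.5, which is proved in Section 4 together with Corollary 1.6. Section 5 gives two applications, and Section 6 states what remains open.

## 2 An example illustrating the role of $k\ne2$ in Theorems 1.3 and 1.4

Let $n=3$, and write $x=(\rho\cos\theta,\rho\sin\theta,z)$. Define $\mathcal B=\{B^0,B^1,B^2\}$ by
$$
x^TB^jx=\rho^2\big(\tfrac34-\cos(2\theta-\tfrac{2\pi j}3)\big).
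$$
The three cosines sum to zero. Hence $B^i+B^j\in\mathbb S^3_+$ for $i\ne j$, and (B) holds.

If $\cos6\theta\ge0$, then $2\theta$ is within $\pi/6$ of a multiple of $2\pi/3$. Since $\cos(\pi/6)>3/4$, every feasible vector with $\rho>0$ has $\cos6\theta<0$. A quarter turn reverses the sign of $\cos6\theta$, so the plane $z=0$ has no feasible orthonormal basis.

Now $\bar X=\operatorname{diag}(1,1,0)$ lies in $\mathbb J_+(\mathcal B)$, because $\langle B^j,\bar X\rangle=3/2$. Its two-term decompositions are the orthonormal bases of that plane. Thus $\kappa(\bar X)>2$.

On the other hand, the vectors
$$
p_j=\tfrac1{\sqrt3}\big(\sqrt2\cos\theta_j,\ \sqrt2\sin\theta_j,\ 1\big),\qquad\theta_j=\tfrac\pi2+\tfrac{2\pi j}3\quad(j=1,2,3),
$$
form a frame and satisfy all constraints strictly. Hence $\kappa(I)=3$, and projecting the $p_j$ onto the plane gives $\kappa(\bar X)=3$.

The proof of Theorem 1.1 (i) removes any feasible term that leaves a remainder of lower rank in the cone, and then repeats. This can fail here: removing $\operatorname{diag}(0,0,1)$ from $I$ leaves $\bar X$.

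Finally, take $k=2$, $\mathbb D=\mathbb D^1$ and $Q=\operatorname{diag}(0,0,1)$. Then $\eta=0$, attained at $\bar X$. The feasible set of (2) is compact, contains $(p_1,p_2)$, and contains no pair in the plane $z=0$. Therefore $\eta<\zeta<\infty$.

## 3 On Theorems 1.3 and 1.4

In this section (B) holds with the face $\mathbb F$. Put
$$
\mathbb V(B)=\{X\in\mathbb F:\langle B,X\rangle<0\}.
$$

**Lemma 3.1.** *Any two of the sets $\mathbb V(B)$ $(B\in\mathcal B)$ are nested or disjoint.*

*Proof.* Under the first alternative in (B), the function $\langle B,\cdot\rangle$ has no zero on the convex set $\mathbb V(A)$, and so has constant sign there. Hence $\mathbb V(A)$ is contained in $\mathbb V(B)$ or disjoint from it. The second alternative says that $\mathbb V(B)\subseteq\mathbb V(A)$. ∎

### 3.1 Proof of Theorem 1.3

The case $k=1$ is trivial, so let $k\ge3$. For $y\in\Sigma_k$, put $Y(y)=(Uy)(Uy)^T$. Both $Y(y)$ and $UU^T-Y(y)$ are positive semidefinite, and their sum lies in the face $\mathbb F$. Hence $Y(y)\in\mathbb F$. By Lemma 3.1, any two of the open sets
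$$
\Omega_B=\{y\in\Sigma_k:\langle B,Y(y)\rangle<0\}\qquad(B\in\mathcal B)
$$
are nested or disjoint. Let $C=\Sigma_k\setminus\bigcup_B\Omega_B$.

Suppose that a component of $\Sigma_k\setminus C$ contains a frame $p_1,\dots,p_k$. Joining these points by paths gives a compact connected set $K\subseteq\bigcup_B\Omega_B$ containing the frame. Finitely many of the sets $\Omega_B$ cover $K$, and the distinct maximal ones among them are disjoint. Hence $K$ lies in a single $\Omega_B$. Since $\sum_jp_jp_j^T=I$, we obtain
$$
\langle B,UU^T\rangle=\sum_{j=1}^k\langle B,Y(p_j)\rangle<0,
$$
a contradiction.

By Theorem 1.5, $C$ therefore contains a frame, which we take as the columns of $P$. For the assertions on $\kappa$, write $X=UU^T$ with $\operatorname{rank}X$ columns, and append a zero column if the rank is $2$. ∎

**Remark 3.2.** The exception at $k=2$ requires at least three constraints. Let $k=2$ and $\mathcal B=\{A,B\}$. If $\Omega_A$ and $\Omega_B$ are disjoint, put
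$$
f(y)=\min\{0,\langle A,Y(y)\rangle\}-\min\{0,\langle B,Y(y)\rangle\}.
$$
If they are nested, keep only the term belonging to the larger set. Since $f$ is even, the intermediate value theorem gives a frame on which $f$ is constant. A nonzero constant would put the frame inside one of the two sets, which is impossible as above. So the frame lies in $C$.

### 3.2 Proof of Theorem 1.4

The next lemma is an analogue, for an infinite family, of the face-dimension arguments of Dubins [6] and Pataki [17].

**Lemma 3.3.** *Let $X\in\mathbb J_+(\mathcal B)$ be the center of a two-dimensional disk $\Delta\subseteq\mathbb S^n_+$. Then $X$ is the midpoint of a nondegenerate segment in $\Delta\cap\mathbb J_+(\mathcal B)$.*

*Proof.* Since $\mathbb F$ is a face containing $X$, it contains $\Delta$. Identify $\Delta$ affinely with the unit disk of $\mathbb R^2$, with $X$ at the origin. Each nonempty set $\Delta_B=\Delta\cap\mathbb V(B)$ is a cap
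$$
\Delta_B=\{z\in\Delta:a_B^Tz>t_B\},\qquad\|a_B\|=1,\quad t_B\ge0 .
$$
If there are no caps, or if $\inf t_B>0$, a neighborhood of the origin meets no cap and we are done.

Otherwise choose $B_1,B_2,\dots$, with repetitions allowed, such that $t_{B_i}\to0$ and $a_{B_i}\to a$. We claim that the diameter $a^Tz=0$ meets no cap.

Suppose that $z\in\Delta_A$ and $a^Tz=0$. We may assume $\|z\|<1$, and choose $\delta>0$ with $z\pm\delta a\in\Delta_A$. For large $i$, the cap $\Delta_{B_i}$ contains $z+\delta a$ and $-z+\delta a$, but not $z-\delta a$. Thus it meets $\Delta_A$ without containing it, and Lemma 3.1 gives $\Delta_{B_i}\subseteq\Delta_A$. The convex set $\Delta_A$ then contains $\pm(z-\delta a)$, and hence the origin. This contradicts $X\in\mathbb J_+(\mathcal B)$. ∎

We now prove Theorem 1.4.

(i) By (E) and Lemma 3.3, an extreme point of $\mathbb D\cap\mathbb J_+(\mathcal B)$ has rank at most $k$. It therefore equals $UU^T$ for some $U\in\mathbb R^{n\times k}$, and Theorem 1.3 gives (1).

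The optimal set of (3), if nonempty, is a closed face of $\mathbb D\cap\mathbb J_+(\mathcal B)$ containing no line. So it contains an extreme point of that set. The decomposition (1) of this point is a solution of (2) with value $\eta$.

(ii) A matrix $X\in\mathbb D^1$ of rank greater than $k$ has an eigenvalue in $(0,1)$. Its trace is an integer, so it has at least two, counted with multiplicity. Small traceless symmetric perturbations on the span of two corresponding orthonormal eigenvectors keep $X$ in $\mathbb D^1$, and they fill a disk.

For $X\in\mathbb D^2$ of rank greater than $k$, the symmetric matrices whose range lies in that of $X$ form a space of dimension at least $(k+1)(k+2)/2\ge m+2$. It has a two-dimensional subspace orthogonal to all $H_i$, which provides the disk.

Finally, $\mathbb D^1$ is compact. Hence either (3) has an optimal solution, or $\eta=\zeta=+\infty$. ∎

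## 4 On Theorem 1.5

We assign weights in $\mathbb Z_3$, of total $1$, to the components of $\Sigma_k\setminus C$, and show that a component of nonzero weight contains a frame. The cyclic symmetry used for $k=3$ goes back to Kakutani [14]. Moving a vector along a connected set and passing to its orthogonal complement is the idea of Yamabe and Yujobô [21]. The passage from connected to general sets resembles Aarnes's construction of quasi-measures [1].

### 4.1 Consistent families of weights

Call a closed set $C\subseteq\Sigma_k$ *thin* if none of its components contains a frame. Closed subsets of thin sets are thin.

For closed $C$, let $H(C)=H_0(\Sigma_k\setminus C;\mathbb Z_3)$. Its elements are finite formal sums of points of $\Sigma_k\setminus C$ with coefficients in $\mathbb Z_3$, where points in the same component are identified. If $W$ is a union of components of $\Sigma_k\setminus C$, let $\mu(W)$ be the sum of the coefficients of $\mu\in H(C)$ at points of $W$. Put
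$$
M(C)=\{\mu\in H(C):\mu(\Sigma_k\setminus C)=1\}.
$$

For $C\subseteq C'$, inclusion of the complements induces a map $M(C')\to M(C)$, written $\mu\mapsto\mu|_C$. A family $\mu_C\in M(C)$, indexed by some collection of closed sets, is *consistent* if $\mu_{C'}|_C=\mu_C$ whenever $C\subseteq C'$ belong to the collection. Equivalently,
$$
\mu_C(W)=\mu_{C'}(W\setminus C')\tag{5}
$$
for every union $W$ of components of $\Sigma_k\setminus C$.

**Proposition 4.1.** *For every $k\ge3$, there is a consistent family indexed by all thin subsets of $\Sigma_k$.*

We prove this by induction on $k$, after two lemmas. Let $d$ denote Euclidean distance, and put $C^\varepsilon=\{y\in\Sigma_k:d(y,C)\le\varepsilon\}$ for $\varepsilon>0$, with $\emptyset^\varepsilon=\emptyset$. We use the standard fact that a sequence of nonempty compact connected subsets of $\Sigma_k$ has a subsequence converging in the Hausdorff metric to a compact connected set.

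**Lemma 4.2.** *For closed $C$, the set $C^\varepsilon$ has finitely many components. If $C$ is thin, so is $C^\varepsilon$ for all small $\varepsilon$.*

*Proof.* Each component of $C^\varepsilon$ contains a spherical cap of radius $\varepsilon$, and only finitely many such caps can be disjoint. Suppose that $\varepsilon_i\to0$ and that a component of each $C^{\varepsilon_i}$ contains a frame. Along a subsequence, both the components and the frames converge. The limit is a connected subset of $C$ containing a frame, so $C$ is not thin. ∎

**Lemma 4.3.** *Let $k\ge3$. A consistent family indexed by the nonempty connected thin sets extends to one indexed by all thin sets.*

*Proof.* If $C_1$ and $C_2$ are disjoint closed sets, their complements cover $\Sigma_k$. The Mayer–Vietoris sequence reads
$$
0=H_1(\Sigma_k;\mathbb Z_3)\to H(C_1\cup C_2)\to H(C_1)\oplus H(C_2)\to H_0(\Sigma_k;\mathbb Z_3)=\mathbb Z_3,
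$$
where the last map is the difference of the coefficient sums. Hence $M(C_1\cup C_2)\to M(C_1)\times M(C_2)$ is a bijection. By induction, the same holds for finitely many disjoint closed sets.

Let $C$ be thin with finitely many components $K_1,\dots,K_l$. Define $\mu_C$ as the unique element of $M(C)$ with $\mu_C|_{K_i}=\mu_{K_i}$ for all $i$. For $C=\emptyset$, take the only element of $M(\emptyset)$.

If $C'\supseteq C$ is another such set, each $K_i$ lies in a component $K'$ of $C'$, and
$$
(\mu_{C'}|_C)|_{K_i}=(\mu_{C'}|_{K'})|_{K_i}=\mu_{K'}|_{K_i}=\mu_{K_i}.
$$
Uniqueness gives $\mu_{C'}|_C=\mu_C$.

For an arbitrary thin $C$, use Lemma 4.2 to put $\mu_C=\mu_{C^\varepsilon}|_C$ with $\varepsilon$ small. By the consistency just proved, this is independent of $\varepsilon$ and agrees with the previous definition. The resulting family is consistent because $C\subseteq C'$ implies $C^\varepsilon\subseteq(C')^\varepsilon$. ∎

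### 4.2 Proof of Proposition 4.1

By Lemma 4.3, it suffices to define $\mu_K$ consistently for nonempty connected thin sets $K$. Such a set contains no frame. We write $p_1,\dots,p_k$ for the columns of $P\in SO(k)$.

#### 4.2.1 The case $k=3$

The map $\sigma(p_1,p_2,p_3)=(p_2,p_3,p_1)$ is right multiplication by a rotation of order $3$. It acts freely on $SO(3)$ and preserves orientation, so $N=SO(3)/\langle\sigma\rangle$ is a closed oriented $3$-manifold. Define the monodromy homomorphism
$$
\tau:H_1(N;\mathbb Z)\to\mathbb Z_3
$$
by $\tau(\gamma)=j$ if the loop $\gamma$ lifts to a path from some $P$ to $\sigma^j(P)$.

Let $\omega=e^{2\pi i/3}$. The continuous maps $s:SO(3)\to\mathbb C$ with $s\circ\sigma=\omega s$ are the sections of a complex line bundle over $N$. Every continuous $g:\Sigma_3\to\mathbb R$ gives such a section,
$$
s_g(P)=g(p_1)+\omega^2g(p_2)+\omega g(p_3).
$$

Call a section *regular* if it is smooth and transverse to zero. Its zero set $Z(s)\subseteq N$ is then a finite union of disjoint oriented circles. We use two standard consequences of transversality [11].

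- Every section can be uniformly approximated by regular ones.
- The linear homotopy between regular sections $s$ and $s'$ can be uniformly approximated, with its ends fixed, by a homotopy whose zero set is a compact oriented surface in $N\times[0,1]$ with boundary $Z(s')\times\{1\}-Z(s)\times\{0\}$.

In particular, $c=\tau([Z(s)])$ is the same for all regular $s$.

**Step 1: $c\ne0$.** Take $g(y)=v^Ty$ with $\|v\|=1$. Then $s_g(P)=\ell(P^Tv)$, where $\ell(z)=z_1+\omega^2z_2+\omega z_3$. The real-linear map $\ell:\mathbb R^3\to\mathbb C$ is onto, with kernel spanned by $w=(1,1,1)/\sqrt3$. Since $P\mapsto P^Tv$ is a submersion onto $\Sigma_3$, the section $s_g$ is regular.

Its zeros in $SO(3)$ form the two circles $\{P:Pw=\pm v\}$, each invariant under $\sigma$. Their images $\gamma_+$ and $\gamma_-$ in $N$ thus have connected triple covers, so $\tau(\gamma_\pm)\ne0$.

Choose $R\in SO(3)$ with $Rv=-v$. Left multiplication by $R$ preserves the orientation of $SO(3)$, commutes with $\sigma$, and exchanges the two circles. Moreover $s_g(RP)=-s_g(P)$, and multiplication by $-1$ preserves the orientation of $\mathbb C$. Hence $R$ carries the oriented circle $\gamma_+$ to the oriented circle $\gamma_-$, and their monodromies agree. Therefore $c=2\tau(\gamma_+)\ne0$.

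**Step 2: sections adapted to $K$.** Call $s$ *adapted to $K$* if
$$
\operatorname{Re}s(P)<0\quad\text{whenever }p_1\in K .
$$
The adapted sections form a convex set, which is open in the uniform norm by compactness. It contains $s_g$ for $g=d(\cdot,K)$. Indeed, if $p_1\in K$ then
$$
\operatorname{Re}s_g(P)=-\tfrac12\big(g(p_2)+g(p_3)\big)<0,
$$
because $K$ contains no frame. Hence regular adapted sections exist.

At a zero $P$ of an adapted section we have $p_1\notin K$. Since $\sigma(P)$ and $\sigma^2(P)$ are zeros too, also $p_2,p_3\notin K$. So the zero set lies in the open set $N_K\subseteq N$ represented by frames disjoint from $K$.

For a component $\Omega$ of $\Sigma_3\setminus K$, let $N_\Omega\subseteq N_K$ be the set represented by frames contained in $\Omega$. It is open and closed in $N_K$.

**Step 3: the weights.** For a regular section $s$ adapted to $K$, define
$$
\mu_K(\Omega)=c^{-1}\,\tau\big([Z(s)\cap N_\Omega]\big).
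$$
Only finitely many of these values are nonzero.

They do not depend on $s$. Given two choices, convexity and openness allow the transverse homotopy between them to be taken through adapted sections. Its zero surface then lies in $N_K\times[0,1]$, and the part in $N_\Omega\times[0,1]$ is a union of components of that surface. This part is a homology between the two cycles in question.

Let $\gamma$ be a circle of $Z(s)$ with $\tau(\gamma)\ne0$. It lifts to a path of frames disjoint from $K$, running from some $P$ to $\sigma(P)$ or $\sigma^2(P)$. The three columns trace paths that join $p_1,p_2,p_3$ to one another in $\Sigma_3\setminus K$. Thus $\gamma$ lies in exactly one $N_\Omega$. It follows that
$$
\sum_\Omega\mu_K(\Omega)=c^{-1}\tau([Z(s)])=1,
$$
that is, $\mu_K\in M(K)$.

Finally, let $K\subseteq K'$. A regular section adapted to $K'$ is adapted to $K$, so it computes both $\mu_{K'}$ and $\mu_K$. A circle of nonzero monodromy that is counted for a component $\Omega'$ of $\Sigma_3\setminus K'$ is counted for the component of $\Sigma_3\setminus K$ containing $\Omega'$. Hence $\mu_{K'}|_K=\mu_K$. ∎

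#### 4.2.2 The case $k\ge4$

Let $\{\nu_D\}$ be a consistent family indexed by the thin subsets of $\Sigma_{k-1}$. Put
$$
G_K=\{P\in SO(k):p_k\in K\}.
$$
This compact set maps onto the connected set $K$ with connected fibers, which are copies of $SO(k-1)$. Hence $G_K$ is connected.

For $P\in G_K$, define
$$
\iota_P:\Sigma_{k-1}\to\Sigma_k,\quad\iota_P(y)=\sum_{j<k}y_jp_j,\qquad K_P=\iota_P^{-1}(K).
$$
A frame in $K_P$ would give, together with $p_k$, a frame in $K$. So $K_P$ is thin. The map $\iota_P$ sends the complement of $K_P$ into that of $K$, and we put
$$
\mu_{K,P}=(\iota_P)_*\,\nu_{K_P}\in M(K).
$$

We claim that $\mu_{K,P}$ is locally constant in $P\in G_K$. Fix $P$, and choose $\varepsilon$ such that $D=(K_P)^\varepsilon$ is thin. Then $K_{P'}\subseteq D$ for all $P'\in G_K$ near $P$. Otherwise there would be $P_i\to P$ and points $y_i\in K_{P_i}\setminus D$. These points would accumulate at a point of $K_P$, although $D$ is a neighborhood of $K_P$.

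Represent $\nu_D$ by a finite formal sum $\sum_la_l[z_l]$ with $z_l\notin D$. By consistency, the same sum represents $\nu_{K_{P'}}$ for all $P'$ near $P$. Hence
$$
\mu_{K,P'}=\sum_la_l\,[\iota_{P'}(z_l)].
$$
The components of $\Sigma_k\setminus K$ are open, so this class is constant near $P$. This proves the claim.

Since $G_K$ is connected, $\mu_K=\mu_{K,P}$ is independent of $P$. If $K\subseteq K'$, choose $P\in G_K\subseteq G_{K'}$. Then $K_P\subseteq K'_P$, and the consistency of $\nu$ gives $\mu_{K'}|_K=\mu_K$. ∎

### 4.3 Proofs of Theorem 1.5 and Corollary 1.6

*Proof of Theorem 1.5.* We may assume that $C$ is nonempty and thin. Take the family of Proposition 4.1. The weights sum to $1$, so some component $\Omega$ of $\Sigma_k\setminus C$ has $\mu_C(\Omega)\ne0$.

Suppose that $\Omega$ contains no frame. Choose $\varepsilon$ such that $C^\varepsilon$ is thin, and put
$$
E=\{y\in\Omega:d(y,C)\ge\varepsilon\},\qquad D=E\cap C^\varepsilon,\qquad W=E\setminus D=\Omega\setminus C^\varepsilon .
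$$
The set $E$ is closed, since the boundary of $\Omega$ lies in $C$. It contains no frame, so $E$ and $D$ are thin. The set $W$ is open, and it is relatively closed in $\Sigma_k\setminus D$. Hence it is a union of components of $\Sigma_k\setminus D$.

Applying (5) to the inclusions $C\subseteq C^\varepsilon$, $D\subseteq C^\varepsilon$ and $D\subseteq E$, in this order, gives
$$
\mu_C(\Omega)=\mu_{C^\varepsilon}(W)=\mu_D(W)=\mu_E(\emptyset)=0,
$$
a contradiction. ∎

*Proof of Corollary 1.6.* A real function on $\Sigma_k$ takes values in a compact interval, so we may assume that the target is a finite metric graph $G$. Choose finite sets $V_i\subseteq G$ such that the components of $G\setminus V_i$ have diameter at most $1/i$.

Apply Theorem 1.5 to $f^{-1}(V_i)$, and let $K_i$ be the closure of the component obtained. Then $K_i$ is compact and connected, contains a frame, and satisfies $\operatorname{diam}f(K_i)\le1/i$. Along a subsequence, the sets and the frames converge. The limit set is connected and contains a frame, and $f$ is constant on it. ∎

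## 5 Examples

**Example 5.1 (principal directions outside exclusion cones).** Take finitely or infinitely many unit vectors $a_i\in\mathbb R^n$ and angles $\alpha_i\in(0,\pi/2)$. Assume that the lines $\mathbb Ra_i$ and $\mathbb Ra_j$ make an angle of at least $\alpha_i+\alpha_j$ for $i\ne j$. The constraint
$$
B_i=(\cos^2\alpha_i)I-a_ia_i^T
$$
excludes the directions at angle less than $\alpha_i$ from $\mathbb Ra_i$. The triangle inequality for angles gives (4).

By Theorem 1.4, for $k\ne2$ the minimum of $\sum_jx_j^TQx_j$ over feasible orthonormal $k$-tuples equals
$$
\min\{\langle Q,X\rangle:X\in\mathbb D^1,\ a_i^TXa_i\le k\cos^2\alpha_i\text{ for all }i\}.
$$
If $\cos^2\alpha_i\ge1/k$ for all $i$, the added inequalities are redundant. The minimum is then the sum of the $k$ smallest eigenvalues of $Q$, even if the cones cover almost every direction.

**Example 5.2 (cubature with the fewest nodes).** Let $S$ be the closed unit ball of $\mathbb R^{n-1}$ with finitely or infinitely many disjoint open balls inside it removed. Let $\mathcal B$ consist of the matrices of the corresponding quadratic inequalities in $x=(u,1)$. A nonzero $x$ that is feasible, or is a zero of one of these forms, has $x_n\neq0$. Since all the bounding spheres lie in $S$, condition (4) holds.

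Take a probability measure on $S$ whose covariance matrix has rank $h\ne1$. Its moment matrix $X$, the expectation of $(u,1)(u,1)^T$, lies in $\mathbb J_+(\mathcal B)$ and has rank $h+1$. Theorem 1.3 gives
$$
X=\sum_{j=1}^{h+1}\lambda_j\binom{u_j}{1}\binom{u_j}{1}^{T},\qquad\lambda_j>0,\quad u_j\in S .
$$
Thus $h+1$ weighted points of $S$ reproduce the mean and covariance, and fewer cannot. For instance, every probability measure on the Apollonian gasket that is not supported on a line has the mean and covariance of three weighted points of the gasket. For earlier results with a single quadratic constraint, see [7, 8].

The case $h=1$ is again exceptional. After rescaling, $\{-3,-1,1,3\}$ is such a set $S$. It carries a measure with mean $0$ and variance $2$, but its two-point measures of mean $0$ have variance $1$, $3$ or $9$.

## 6 Concluding remarks

Under condition (B), the shortest feasible decomposition of a matrix has as many terms as it would have without constraints, except that rank $2$ may cost one more. Condition (B) entered only through Lemma 3.1. Since Theorem 1.5 holds for every closed set, it also applies to disjoint open exclusion zones of any shape, provided that no single zone contains a frame.

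Two questions remain open. First, our proof gives the existence of the matrix $P$ in Theorem 1.3, but no efficient method for finding it. For finite $\mathcal B$, it would be useful to have an algorithm polynomial in $n$, $k$ and $|\mathcal B|$, as there is for one constraint [20]. Second, the complex theorem of [12] allows two constraints. We do not know in which ranks it extends to two families that each satisfy the Hermitian analogue of (B).
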